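# Critical Sampling Densities of Shift-Invariant Spaces Generated by Damped Sinc Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ericsson and Grip showed that many shift-invariant spaces have a generating function $\varphi=\operatorname{sinc}\cdot\,\psi$ with $\psi(x)=\int g(\nu)e^{i\nu x}\,d\nu$, and used $g$ as a design parameter for sampling near the integers. We ask how this parameter affects the *critical density* $D^*$, the smallest number such that every separated set of lower Beurling density above $D^*$ allows stable reconstruction. We assume that $\psi$ is real and continuous, that $\psi(0)=1$, and that $\psi$ decays at least like a negative power.

If $g\in L_1$ and $a=\max\operatorname{supp}g<\pi$, we show that $D^*$ equals the full Nyquist rate $1+a/\pi$, whatever the shape of $g$. This gives $D^*=4/3$ for every Meyer scaling function whose spectrum reaches $4\pi/3$. We then show that $\operatorname{sinc}(x)\psi(bx)$ has $D^*=1$ for all $b>0$ if and only if $\psi(x)/x$ and $\psi(-x)/x$ are completely monotone on $(0,\infty)$. In that case, separated sets of upper density below one are interpolation sets. Otherwise $D^*\ge1+cb$ for some $c>0$ and all small $b$. For example, exponential damping gives $D^*=1$, whereas Gaussian damping of any width gives $D^*\ge2$.

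*Keywords:* shift-invariant space, interpolating function, deconvolution, irregular sampling, Beurling density, completely monotone function, Meyer scaling function

## 1. Introduction

Let $V\subset L_2(\mathbb R)$ have a Riesz basis consisting of the integer translates of one continuous function. The elements of $V$ have one degree of freedom per unit length, so one may hope to recover them stably from any separated set of density greater than one. For the Paley–Wiener space, generated by $\operatorname{sinc}$, this is Beurling's theorem [3]. In general, there is a *critical density* $D^*\in[1,\infty]$ above which density alone guarantees stable recovery.

Ericsson and Grip [5] proved that, under mild conditions, $V$ has an interpolating generating function with $\widehat\varphi=\chi_{[-\pi,\pi]}*g$. Equivalently, $\varphi$ is the sinc function multiplied by the damping factor $\psi=2\pi\check g$. They estimated, in terms of $g$, how far the sampling points may move from the integers. Their factorization suggests a different question:

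*Which damping factors preserve Beurling's theorem, and how much density do the others cost?*

Gröchenig, Romero and Stöckler proved that $D^*=1$ for totally positive generators of Gaussian type [8] and for the hyperbolic secant [9]. Baranov and Belov [2] treated generators of hyperbolic secant type. Ulanovskii and Zlotnikov [14] found density conditions for ratios of exponential polynomials, with examples in which density one is insufficient. All these generators decay exponentially. For arbitrary continuous integrable totally positive generators, a sharp theorem on perturbed integer sampling was recently proved in [4]. For a Meyer scaling function, Antony Selvan and Radha [1] showed that a maximum gap below one is sufficient, but a density condition allows much longer gaps.

The two main families of examples in [5] turn out to behave in opposite ways. In Section 3.1 we show that for real $\varphi$ and $g$ supported in a compact subset of $(-\pi,\pi)$, the critical density is that of the smallest Paley–Wiener space containing $V$. In Section 3.2 we determine all real damping factors, with power decay, that preserve Beurling's theorem at every scale. They include the exponential damping of [5, Section 4.3], as well as factors that decay only polynomially. We know of no earlier results of either kind. Section 4 contains examples.

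### Notation

We use $\widehat f(\xi)=\int_{\mathbb R}f(x)e^{-i\xi x}\,dx$ and $\operatorname{sinc}(x)=\frac{\sin\pi x}{\pi x}$. A set $\Lambda\subset\mathbb R$ is *separated* if the distances between its points have a positive lower bound. Its Beurling densities are

$$D^-(\Lambda)=\liminf_{R\to\infty}\,\inf_x\frac{\#(\Lambda\cap[x,x+R])}{R},\qquad D^+(\Lambda)=\limsup_{R\to\infty}\,\sup_x\frac{\#(\Lambda\cap[x,x+R])}{R}.$$

A function $h\in C^\infty(0,\infty)$ is *completely monotone* if $(-1)^nh^{(n)}\ge0$ for all $n\ge0$. By Bernstein's theorem, this means that $h$ is the Laplace transform of a positive measure on $[0,\infty)$. For finite $Y\subset\mathbb R$, we write $\omega_Y(x)=\prod_{y\in Y}(x-y)$.

## 2. Preliminaries

Throughout the paper, $\varphi=\operatorname{sinc}\cdot\,\psi$, where

$$\psi\colon\mathbb R\to\mathbb R\text{ is continuous},\qquad\psi(0)=1,\qquad\psi(x)=O(|x|^{-\delta})\text{ as }|x|\to\infty\tag{1}$$

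for some $\delta>0$. This is the decay condition of [5, Theorem 5].

Let $V=V(\psi)$ and $V^\infty$ consist of the functions $f=\sum_jc_j\varphi(\cdot-j)$ with $c\in l_2$ and $c\in l_\infty$, respectively. Since $f(j)=c_j$, the translates of $\varphi$ form a Riesz basis for $V$ by [8, Theorem 2.1]. Off the integers,

$$f(x)=\frac{\sin\pi x}{\pi}F(x),\qquad F(x)=\sum_j(-1)^jc_jK(x-j),\qquad K(x)\overset{\text{def}}=\frac{\psi(x)}x.\tag{2}$$

A separated set $\Lambda$ is a *sampling set* if $\sum_{\lambda\in\Lambda}|f(\lambda)|^2\asymp\|f\|_2^2$ on $V$. It is an *interpolation set* if restriction to $\Lambda$ maps $V$ onto $l_2(\Lambda)$. We define

$$D^*(\psi)=\sup\{D^-(\Lambda):\Lambda\text{ is separated and is not a sampling set for }V(\psi)\}.$$

The Gabor system $\big(e^{2\pi ikx}\varphi(x+\lambda)\big)_{k\in\mathbb Z,\lambda\in\Lambda}$ is a frame for $L_2(\mathbb R)$ if and only if all translates of $\Lambda$ are sampling sets [8, Theorem 2.3]. Thus $D^*(\psi)$ is also the critical density for these Gabor frames.

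### 2.1. From stability to uniqueness

The following lemma collects standard consequences of Beurling's method of weak limits.

**Lemma 1.** *Let $\Lambda$ be separated.*

*(a) If a nonzero $f\in V^\infty$ vanishes on $\Lambda$, then $\Lambda$ is not a sampling set.*

*(b) If $\Lambda$ is not a sampling set, then some nonzero $f\in V^\infty$ vanishes on a separated set $\Gamma$ with $D^-(\Gamma)\ge D^-(\Lambda)$.*

*(c) If $\Lambda$ is not an interpolation set, then there are a separated set $\Gamma$ with $D^+(\Gamma)\le D^+(\Lambda)$ and a nonzero $w\in l_\infty(\Gamma)$ such that $\sum_\gamma w_\gamma\varphi(\gamma-j)=0$ for all $j\in\mathbb Z$.*

*Proof.* By [8, Theorem 3.1], $\Lambda$ is a sampling set if and only if no nonzero $f\in V^\infty$ vanishes on a weak limit of integer translates of $\Lambda$. Passing to such a limit preserves separation, does not decrease $D^-$ and does not increase $D^+$. This gives (a) and (b).

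For (c), we use the following form of Sjöstrand's theorem [7, appendix]. Let a matrix indexed by two separated sets satisfy $|A_{x,y}|\le\Theta(x-y)$ with $\sum_k\sup_{[k,k+1]}\Theta<\infty$. If it is bounded below on one $l_p$, $1\le p\le\infty$, then it is bounded below on all of them.

If $\Lambda$ is not an interpolation set, the map $w\mapsto\big(\sum_\lambda w_\lambda\varphi(\lambda-j)\big)_j$ is not bounded below on $l_2$, and hence not on $l_\infty$. Choose unit vectors in $l_\infty(\Lambda)$ whose images tend to zero. Translate each by an integer so that an entry of modulus at least $1/2$ is located in $[0,1]$. A subsequence of the corresponding measures $\sum w_\lambda\delta_\lambda$ converges weakly. The limit is nonzero by separation, and it satisfies the stated equations by (1). □

### 2.2. Periodic functions with many zeros

We will consider sums

$$F(x)=\sum_{y\in Y}d_yK(x-y)\tag{3}$$

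with $Y$ separated and $(d_y)$ real and bounded. We call the points of $Y$ *poles*, even when $d_y=0$. A *crossing* of $F$ is an interval $(t,t')$ such that $[t,t']$ contains no pole and $F(t)F(t')<0$.

**Lemma 2.** *Let $Y\subset\mathbb Z$ have integer period $L$ and $n$ points per period. Let $c\ne0$ be a real $L$-periodic sequence supported in $Y$. If the function $F$ in (2), with poles $Y$, has $r$ disjoint crossings within an interval of length $L$, then some periodic set of density $1+(r-n)/L$ is not a sampling set.*

*Proof.* Shrink the crossings slightly so that their endpoints are not integers. Suppose that the crossing $(t,t')$ contains the integers $k_1<\dots<k_m$, where $m\ge0$. By (2), $f(t)f(t')$ has sign $(-1)^{m+1}$.

Change $c_{k_i}$ from $0$ to $(-1)^i\eta\operatorname{sgn}f(t)$. Do this for all $r$ crossings and extend periodically. For small $\eta>0$, the signs of $f$ at the endpoints do not change. The new $f$ alternates in sign at $t,k_1,\dots,k_m,t'$, so it has at least $m+1$ zeros in $(t,t')$. It still vanishes at the integers outside $Y$ whose coefficients were not changed. Hence it has at least $L-n+r$ zeros per period, and Lemma 1(a) applies. □

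Taking $n=1$, $r=0$ and $L\to\infty$ shows that $D^*(\psi)\ge1$ for every $\psi$.

## 3. Main results

In each of the following subsections, the statements come first and the proofs last.

### 3.1. Compactly supported $g$

**Theorem 1.** *Suppose that $\psi(x)=\int g(\nu)e^{i\nu x}\,d\nu$ satisfies (1), where $g\in L_1$ and $a=\max\operatorname{supp}g<\pi$. Then*

$$D^*(\psi)=1+\frac a\pi.$$

*Moreover, there are periodic sets of density arbitrarily close to $1+a/\pi$ that are not sampling sets.*

*Remark 1.* For special $g$, such as a constant on $[-a,a]$, the real zeros of $\psi$ already suggest this value. The point of the theorem is that no choice of $g$ does better. For example,

$$\psi(x)=\tfrac12\big(\operatorname{sinc}^2(x/4)+\operatorname{sinc}^2(x/\sqrt{32})\big)$$

has no real zeros, but $D^*(\psi)=3/2$.

*Remark 2.* Some restriction on $a$ is necessary. Multiplying $\psi$ by $(2+\cos2\pi x)/3$ increases $a$ by $2\pi$ without changing the sampling sets. We do not know whether $\pi$ is the best possible restriction.

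*Proof of Theorem 1.* Since $\psi$ is real, $g(-\nu)=\overline{g(\nu)}$. Hence $a>0$, and all $f\in V$ have spectrum in $[-\pi-a,\pi+a]$. Beurling's theorem for this band gives $D^*\le1+a/\pi$.

For the opposite inequality, we use short blocks of binomial coefficients, and show that between the blocks $F$ oscillates with frequency $a$. Set

$$\beta=2\sin\frac a2,\qquad\rho=\frac2\beta>1,\qquad\kappa=\min\Big(\frac12\cot\frac a2,\ \frac{\log2}a\Big)>0.$$

By the concavity of $\log\sin$,

$$\max\big(2\sin(\nu/2),\,\beta/2\big)\le\beta e^{-\kappa(a-\nu)},\qquad0\le\nu\le a.\tag{4}$$

Fix $0<\eta<1/(8\rho)$. Let $L\to\infty$ through odd integers and put $M=\lfloor\eta L\rfloor$. Constants denoted by $C$ are independent of $L$.

*Step 1: A formula for $F$.* Put $\nu_m=2\pi m/L$ and $g_m=\int_{\nu_m-\pi/L}^{\nu_m+\pi/L}g$. Since $\widehat\varphi=\chi_{[-\pi,\pi]}*g$, we have $\widehat\varphi(\nu_n)=\sum_{|m-n|\le(L-1)/2}g_m$. Poisson summation therefore gives

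$$\sum_k\varphi(x-kL)=\frac{\sin\pi x}{L\sin(\pi x/L)}\sum_mg_me^{i\nu_mx}.$$

Let $c$ be $L$-periodic, with $c_j=\binom Mj$ for $0\le j\le M$ and $c_j=0$ for $M<j<L$. Define

$$A(\nu,z)=\sum_{j=0}^M\binom Mj\frac{(-e^{-i\nu})^j}{\sin(\pi(z-j)/L)},\qquad F_+(z)={\sum_{m\ge0}}'g_me^{i\nu_mz}A(\nu_m,z),$$

where the prime means that the term $m=0$ is halved. For real $x$ outside the set of poles $Y=\{0,\dots,M\}+L\mathbb Z$, the function in (2) is $F=\frac{2\pi}L\operatorname{Re}F_+$. Thus

$$F(x)=\frac{2\pi}L\beta^M\operatorname{Re}\big(e^{iax}H_L(x/L)\big),\qquad H_L(\zeta)\overset{\text{def}}=\beta^{-M}e^{-iaL\zeta}F_+(L\zeta).\tag{5}$$

The functions $H_L$ are holomorphic on the connected open set

$$\Omega=\{\zeta\in\mathbb C:\ \operatorname{dist}(\zeta,\mathbb Z)>3\rho\eta,\ \ -2<\operatorname{Im}\zeta<\kappa\eta/2\}.$$

*Step 2: An upper bound.* Fix $\zeta\in\Omega$, and put $B(w)=1/\sin(\pi(\zeta-w/L))$ and $q=e^{-i\nu}$. With $\Delta$ denoting the forward difference with step one,

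$$A(\nu,L\zeta)=\big((1-q)-q\Delta\big)^MB(0)=\sum_{k=0}^M\binom Mk(1-q)^{M-k}(-q)^k\Delta^kB(0).$$

If $\operatorname{dist}(w,[0,M])\le\rho M$, then $|w|\le2\rho\eta L$, so $|B(w)|\le C$. Cauchy's estimate gives

$$|\Delta^kB(0)|\le\max_{[0,M]}|B^{(k)}|\le Ck!\,(\rho M)^{-k}.$$

Since $\binom Mkk!\le M^k$, it follows that

$$|A(\nu,L\zeta)|\le C(M+1)\max(|1-q|,\beta/2)^M.$$

For $0\le\nu\le a$ and large $L$, we have $|e^{i(\nu-a)L\zeta}|\le e^{\kappa(a-\nu)M}$, which is compensated by (4). At most one term of $F_+$ with $\nu_m>a$ is nonzero. It has $\nu_m<a+\pi/L$, so both $(|1-q|/\beta)^M$ and $|e^{i(\nu_m-a)L\zeta}|$ are bounded for that term. As $\sum|g_m|\le\|g\|_1$, we obtain

$$\sup_\Omega|H_L|\le CL.\tag{6}$$

*Step 3: A lower bound.* For $\operatorname{Im}w<0$ we have $1/\sin w=2i\sum_{k\ge0}e^{-i(2k+1)w}$. In the lower half-plane, $F_+$ is therefore a series in the exponentials $e^{i\xi z}$, where $\xi$ runs through the odd multiples of $\pi/L$. For $\xi>0$, the coefficient is

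$$2i(1-e^{-i\xi})^M\sum_{\nu_m>\xi}g_m=2i(1-e^{-i\xi})^MG(\xi),\qquad G(\xi)=\int_\xi^\infty g.$$

The functions $e^{i\xi L\zeta}$ are orthogonal on the segment $E=[0,1]-i\subset\Omega$. Hence, for each such $\xi\in(0,a)$,

$$\max_E|H_L|\ge2|G(\xi)|\Big(\frac{\sin(\xi/2)}{\sin(a/2)}\Big)^Me^{-(a-\xi)L}.$$

The function $G$ is continuous. Since $a\in\operatorname{supp}g$, there are points $\xi^*<a$ arbitrarily close to $a$ with $G(\xi^*)\ne0$. Choosing $\xi\to\xi^*$ as $L\to\infty$, and then letting $\xi^*\to a$, we find that

$$\max_E|H_L|\ge e^{-o(L)}.\tag{7}$$

*Step 4: Counting crossings.* Let $I=[4\rho\eta,1-4\rho\eta]\subset\Omega$. By the two-constants theorem, there is a $\theta\in(0,1)$, independent of $L$, such that

$$\max_E|H_L|\le\big(\max_I|H_L|\big)^\theta\big(\sup_\Omega|H_L|\big)^{1-\theta}.$$

By (6) and (7), there are $\zeta_L\in I$ and $\tau_L\in\mathbb R$ such that $e^{i\tau_L}H_L(\zeta_L)\ge e^{-o(L)}$.

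Fix an open rectangle $Q$, symmetric about the real axis, with $I\subset Q\subset\Omega$. The function

$$U_L(\zeta)=\tfrac12\Big(e^{i\tau_L}H_L(\zeta)+\overline{e^{i\tau_L}H_L(\bar\zeta)}\Big)$$

is holomorphic on $Q$ and real on $I$. The Green function of $Q$ has a positive lower bound on $I\times I$. By the Poisson–Jensen inequality, the number of zeros of $U_L$ in $I$ is therefore at most

$$C\log\frac{\sup_Q|U_L|}{U_L(\zeta_L)}=o(L).$$

At the points $t_k=(\tau_L+k\pi)/a$ that lie in $LI$, (5) gives

$$F(t_k)=\frac{2\pi}L\beta^M(-1)^kU_L(t_k/L).$$

The interval $LI$ contains no pole. Hence all but $o(L)$ of the intervals $(t_k,t_{k+1})\subset LI$ are crossings. Lemma 2, with $n=M+1$, gives periodic sets that are not sampling sets and have density

$$1+\frac a\pi(1-8\rho\eta)-\eta+o(1).$$

Since $\eta$ can be arbitrarily small, the theorem follows. □

### 3.2. Damping factors that preserve Beurling's theorem

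Write $\psi_b(x)=\psi(bx)$. Letting $b\to0$ removes the damping and leads back to the sinc function. The condition that decides whether Beurling's theorem survives weak damping is

$$\frac{\psi(x)}x\quad\text{and}\quad\frac{\psi(-x)}x\quad\text{are completely monotone on }(0,\infty).\tag{8}$$

**Theorem 2.** *Let $\psi$ satisfy (1).*

*(a) Suppose that (8) holds, and let $b>0$. Every separated set with $D^-(\Lambda)>1$ is a sampling set for $V(\psi_b)$, and every separated set with $D^+(\Lambda)<1$ is an interpolation set.*

*(b) If (8) fails, then there are $c,b_0>0$ such that $D^*(\psi_b)\ge1+cb$ for $0<b\le b_0$.*

*In particular, $D^*(\psi_b)=1$ for all $b>0$ if and only if (8) holds.*

Theorem 1 shows that the linear order in (b) cannot be improved in general.

The proof has two ingredients. The first says that (8) characterizes the kernels that obey the same zero count as $1/x$. For finite $Y$, let $P_Y$ be the real space of functions $p=\omega_YF$ with $F$ as in (3). They extend continuously to $\mathbb R$, with $p(y)=\omega_Y'(y)d_y$ for $y\in Y$, so $\dim P_Y=\#Y$. For $K(x)=1/x$, this is the space of polynomials of degree less than $\#Y$.

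**Theorem 3.** *For $\psi$ satisfying (1), the following are equivalent:*

*i. Condition (8) holds.*

*ii. For every $n\ge1$, a sum (3) with $n$ poles has at most $n-1$ disjoint crossings.*

*If these conditions hold, then each $P_Y$ is a Haar space: its nonzero elements have at most $\#Y-1$ real zeros.*

The second ingredient extends this count to infinite sums. Call $x$ a *generalized zero* of the sum (3) if either $x\notin Y$ and $F(x)=0$, or $x\in Y$ and $d_x=0$. For finite $Y$, these are exactly the zeros of $\omega_YF$.

**Theorem 4.** *Let $\psi$ satisfy (1) and (8). Let $(x_k)_{k\in\mathbb Z}$ and $(y_k)_{k\in\mathbb Z}$ be increasing separated sequences with $|x_k|\le|y_k|$ for all large $|k|$. If $d\in l_\infty$ is real and every $x_k$ is a generalized zero of $\sum_jd_jK(\cdot-y_j)$, then $d=0$.*

*Remark 3.* The proof of *i* ⇒ *ii* uses two known ideas. Passing to a Jacobi matrix in order to control signs is the device behind the absence of a sign problem for a single quantum impurity [16], and the determinant inequality (12) below is closely related to that result. Counting sign changes along a tridiagonal differential system goes back to Schwarz [13]. For related zero counts for potentials of point charges, see [11].

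*Proof of Theorem 3.*

*i ⇒ ii:* By Bernstein's theorem and (1), there is a positive measure $\mu$ on $\mathbb R\setminus\{0\}$, with mass on both half-lines, such that

$$K(x)=\int_{s>0}e^{-sx}\,d\mu(s)\quad(x>0),\qquad K(x)=-\int_{s<0}e^{-sx}\,d\mu(s)\quad(x<0).\tag{9}$$

Suppose that $F=\sum_{j=1}^nd_jK(\cdot-y_j)$, with $y_1<\dots<y_n$, has $n$ disjoint crossings. This amounts to finitely many strict inequalities between values of $K$ at nonzero points. By approximation and normalization, we may therefore replace $\mu$ in (9) by a probability measure with finitely many atoms

$$s_1<\dots<s_r<0<s_{r+1}<\dots<s_M,\qquad1\le r<M.$$

Let $J$ be the matrix of multiplication by $s$ in $L_2(\mu)$ with respect to the orthonormal polynomials, the first basis vector $e_1$ being the constant $1$. It is symmetric and tridiagonal. Choose the signs of the polynomials so that the entries next to the diagonal are negative. Let $v_m$ be an eigenvector for $s_m$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}(v_1,\dots,v_r)$.

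For $h>0$, all minors of $e^{-hJ}$ are positive. Indeed, $I-hJ/N$ is totally nonnegative for large $N$, being tridiagonal, nonnegative and diagonally dominant. Hence $e^{-hJ}$ is totally nonnegative. It is also invertible with positive entries, and so is an oscillation matrix. The $(M-1)$th power of such a matrix has positive minors [6], and $e^{-hJ}=(e^{-hJ/(M-1)})^{M-1}$.

For $z\in\mathbb R^M$, let $S^-(z)$ be the number of sign changes when zero entries are omitted. Let $S^+(z)$ be the largest number obtainable by assigning signs to the zero entries. The variation diminishing property and the Gantmacher–Krein theorem on eigenvectors (see [6] or [12, Chapters 3 and 5]) state that, for $z\ne0$,

$$S^+(e^{-hJ}z)\le S^-(z),\tag{10a}$$

$$k-1\le S^-(z)\le S^+(z)\le l-1\qquad\text{if }z\in\operatorname{span}(v_k,\dots,v_l).\tag{10b}$$

Define

$$\mathbf k(x)=\begin{cases}e^{-xJ}(I-\Pi)e_1,&x>0,\\-e^{-xJ}\Pi e_1,&x<0,\end{cases}\qquad u(x)=\sum_{j=1}^nd_j\mathbf k(x-y_j).$$

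The first component of $u$ is $F$. On each of the $n+1$ intervals determined by the poles, $u(x+h)=e^{-hJ}u(x)$. At $y_j$, the vector $u$ jumps by $d_je_1$. Since $\mathbf k$ never vanishes, the vectors $d$ for which $u=0$ on a given interval form a proper subspace. After a small change of $d$, which preserves the crossings, $u$ and its one-sided limits never vanish.

Now follow $\sigma(x)=S^-(u(x))$ from left to right.

- By (10a), $\sigma$ is nonincreasing on each interval, including the one-sided limits of $u$ at its endpoints.
- Each crossing contains a point $x$ with $F(x)=0$, where $S^+(u(x))\ge S^-(u(x))+1$. By (10a), $\sigma$ drops by at least one over that crossing.
- At each pole only the first component of $u$ changes, so $\sigma$ increases by at most one.

With $n$ crossings and $n$ poles, the final value of $\sigma$ cannot exceed the initial value. But (10b) gives $\sigma\le r-1$ for $x<y_1$ and $\sigma\ge r$ for $x>y_n$. This contradiction proves *ii*.

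*ii ⇒ i:* Let $Y=\{y_1<\dots<y_n\}$. We first claim that

$$\text{no }p\in P_Y\text{ has strictly alternating signs at }n+1\text{ points.}\tag{11}$$

Otherwise, after a small perturbation, none of these points is a pole and all $p(y_j)\ne0$. Add the points $y_j\pm\eta$ for a small $\eta>0$. The enlarged list has at least $n$ sign changes between consecutive points, none of them across a pole. They give $n$ disjoint crossings, contrary to *ii*.

The functions $p_j=\omega_YK(\cdot-y_j)/\omega_Y'(y_j)$ form a basis for $P_Y$ with $p_j(y_i)=\delta_{i,j}$. By the Jones–Karlovitz theorem [10], (11) is equivalent to the statement that $\det[p_j(t_i)]$ does not take both signs for $t_1<\dots<t_n$. This determinant equals $1$ when $t_i=y_i$, so it is nonnegative. For the kernel $1/x$, the corresponding determinant is a positive quotient of Vandermonde determinants. Dividing the two, we get

$$\frac{\det[K(t_i-y_j)]}{\det[1/(t_i-y_j)]}\ge0\qquad\text{for distinct }t_i\notin Y.\tag{12}$$

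This quotient does not depend on the order of the points. Take $t_i>0$ and $y_j=-t_j$. Since $\det[1/(t_i+t_j)]>0$, all principal minors of $[K(t_i+t_j)]$ are nonnegative, so these matrices are positive semidefinite. By the Bernstein–Widder theorem [15], a continuous function on $(0,\infty)$ with this property is the two-sided Laplace transform of a positive measure. As $K(x)\to0$ when $x\to\infty$, the measure is carried by $(0,\infty)$. Thus $\psi(x)/x$ is completely monotone. Taking $t_i<0$ gives the same conclusion for $-K(-x)=\psi(-x)/x$.

*The Haar property:* Assume *i* and *ii*, and let $\ell_t$ denote evaluation at $t$ on $P_Y$. By (9), $\psi>0$, so $\ell_t\ne0$ for every $t$.

A nonzero finite sum $F$ is real analytic off the poles with $d_y\ne0$, and is unbounded on both sides of each such pole. It therefore cannot vanish on an interval. Consequently, the functionals $\ell_t$ with $t$ in any given open interval span the dual of $P_Y$.

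Suppose that the evaluations at some $n$ distinct points are linearly dependent. Choose a minimal dependent subset $t_1<\dots<t_m$. Then $2\le m\le n$ and $\sum_i\gamma_i\ell_{t_i}=0$ with all $\gamma_i\ne0$.

Add $n-m+1\ge1$ points, each of which increases the rank of the evaluations. If $\gamma_1\gamma_2<0$, choose exactly one of them in $(t_1,t_2)$. Choose all the others to the right of $t_m$. We now have $n+1$ points whose evaluations have rank $n$, so the only constraint on the values of $p$ at these points is $\sum_i\gamma_ip(t_i)=0$.

For an alternating sign pattern, our choice makes $\gamma_1p(t_1)$ and $\gamma_2p(t_2)$ have opposite signs. The constraint can then be met by choosing suitable positive moduli. This contradicts (11). □

*Proof of Theorem 4.*

*Step 1: Moving one zero.* Let $P$ be a Haar space on $\mathbb R$ of dimension $m+2$, and let $Z$ be a set of $m$ points. Let $t,x,x',s$ be distinct points outside $Z$, where $x$ lies between $t$ and $x'$, and $s$ does not. Suppose that $p\in P$ vanishes on $Z\cup\{x\}$, that $\tilde p\in P$ vanishes on $Z\cup\{x'\}$, and that $p(s)=\tilde p(s)\ne0$. We claim that

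$$|p(t)|<|\tilde p(t)|.\tag{13}$$

Let $[u,v]$ be the determinant of a fixed basis for $P$, evaluated at $u$, $v$ and the points of $Z$. The evaluation determinant is alternating, and it does not vanish on the connected set of increasing tuples. Hence $[u,v]$ has, up to a fixed sign, the sign of $(u-v)\omega_Z(u)\omega_Z(v)$.

The functions $p$ and $\tilde p$ are multiples of $[\,\cdot\,,x]$ and $[\,\cdot\,,x']$. The three-term Plücker identity gives

$$\frac{\tilde p(t)}{p(t)}=\frac{[t,x'][s,x]}{[s,x'][t,x]}=1+\frac{[s,t][x,x']}{[s,x'][t,x]}.$$

The last fraction has the sign of $\frac{s-t}{s-x'}\cdot\frac{x-x'}{t-x}>0$. This proves (13).

*Step 2: Truncation.* Fix $i\in\mathbb Z$. If $y_i$ is one of the $x_k$, then $d_i=0$ by definition. Otherwise, choose $n>|i|$ so large that

$$y_{-N}\le x_{-N}<y_i<x_N\le y_N\qquad\text{for all }N\ge n.$$

For $N\ge n$, the generalized zeros $x_{-N},\dots,x_N$ impose $2N+1$ linear equations on $d$. By (1), each equation has summable coefficients. If one of these points is a pole $y_k$, then $|k|\le N$. The Haar property therefore shows that the square subsystem in $d_{-N},\dots,d_N$ is invertible. Solving it gives

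$$d_i=\sum_{|j|>N}\alpha_j^{(N)}d_j,\qquad\sum_{|j|>N}\big|\alpha_j^{(N)}\big|<\infty.\tag{14}$$

Here $\alpha_j^{(N)}$ is the coefficient $a_i$ in the unique sum

$$K(\cdot-y_j)+\sum_{|k|\le N}a_kK(\cdot-y_k)\tag{15}$$

that has $x_{-N},\dots,x_N$ as generalized zeros.

Let $|j|>N+1$ and $Y=\{y_k:|k|\le N+1\}\cup\{y_j\}$. Multiply the sum (15) at level $N+1$ by $\omega_Y$. The result $p\in P_Y$ vanishes at $x_{-N-1},\dots,x_{N+1}$ and satisfies

$$p(y_j)=\omega_Y'(y_j),\qquad p(y_i)=\omega_Y'(y_i)\,\alpha_j^{(N+1)}.$$

Keeping $p(y_j)$ fixed, move the zero $x_{N+1}$ to $y_{N+1}$, and then the zero $x_{-N-1}$ to $y_{-N-1}$. By (13), with $t=y_i$ and $s=y_j$, neither move decreases $|p(y_i)|$. Afterwards the coefficients at $y_{N+1}$ and $y_{-N-1}$ vanish, so the result is $\omega_Y$ times the sum (15) at level $N$. Thus $|\alpha_j^{(N+1)}|\le|\alpha_j^{(N)}|$.

By induction and (14),

$$|d_i|\le\|d\|_\infty\sum_{|j|>N}\big|\alpha_j^{(n)}\big|\longrightarrow0\qquad\text{as }N\to\infty.$$

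Hence $d_i=0$. □

*Proof of Theorem 2.*

(a) Conditions (1) and (8) are invariant under dilation, so we may take $b=1$. Since $\varphi$ is real, the sequences provided by Lemma 1 may be taken real.

Suppose that $f\in V^\infty$ vanishes on a separated set $\Gamma$ with $D^-(\Gamma)>1$. An increasing enumeration of $\Gamma$ satisfies $|x_k|\le|k|$ for large $|k|$. By (2) and the identity $f(j)=c_j$, all $x_k$ are generalized zeros of $F$. Theorem 4, with $y_k=k$, gives $f=0$. The sampling statement now follows from Lemma 1(b).

Next, let $\Gamma$ be separated with $D^+(\Gamma)<1$, and let a bounded sequence $w$ satisfy the equations in Lemma 1(c). By adding a sparse set of points with $w_\gamma=0$, we may assume that $\Gamma$ is unbounded in both directions. An increasing enumeration then satisfies $|y_k|\ge|k|$ for large $|k|$.

Put $d_\gamma=w_\gamma\sin\pi\gamma$ and $K^*(x)=\psi(-x)/x$. For $j\in\mathbb Z\setminus\Gamma$, the equations say that $\sum_\gamma d_\gamma K^*(j-\gamma)=0$. For $j\in\mathbb Z\cap\Gamma$, we have $d_j=0$. Theorem 4, applied to $\psi(-\,\cdot)$ with $x_k=k$, gives $d=0$. Thus $w_\gamma=0$ for $\gamma\notin\mathbb Z$, and the equation for $j\in\mathbb Z\cap\Gamma$ reduces to $w_j=0$. Hence $w=0$, which proves the interpolation statement.

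(b) By Theorem 3, some sum $F_0=\sum_{j=1}^nd_jK(\cdot-y_j)$ has $n$ disjoint crossings. After a small perturbation, all $d_j\ne0$, so $F_0$ is unbounded near every pole. We can therefore choose $t_-<t_+$ with $F_0(t_\pm)\ne0$ such that $(t_-,t_+)$ contains the poles and the $n$ crossings. Choose $\epsilon=\pm1$ with $\epsilon F_0(t_-)F_0(t_+)<0$, and consider

$$F(x)=\sum_{m\in\mathbb Z}\epsilon^m\sum_{j=1}^nd_jK(x-y_j'-mT).$$

By (1), there are $T_0>t_+-t_-$ and $b_0>0$ such that the following holds whenever $T\ge T_0$ and $|y_j'-y_j|\le b_0$. The points $y_j'$ are distinct and lie in $(t_-,t_+)$, the $n$ crossings are also crossings of $F$, and $F(t_\pm)$ has the sign of $F_0(t_\pm)$.

Since $F(x+T)=\epsilon F(x)$, the interval $(t_+,t_-+T)$ is one more crossing. Hence $[t_-,t_-+2T]$ contains $2n$ poles and $2n+2$ disjoint crossings.

For $0<b\le b_0$, we can choose all $y_j'$ and $T$ in $b\mathbb Z$, with $T\le T_0+b_0$. The kernel belonging to $\psi_b$ is $bK(bx)$. Thus $bF(bx)$ has the form (2) for $\psi_b$, with coefficients of even period $L=2T/b$. Lemma 2 gives

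$$D^*(\psi_b)\ge1+\frac2L\ge1+\frac b{T_0+b_0}.\qquad\square$$

## 4. Examples

We begin with the bandlimited and exponentially damped spaces of [5], and then compare some smooth damping factors.

### 4.1. Meyer scaling functions

Let $\phi$ be a Meyer scaling function. By [5, Example 1], its space has an interpolating generating function $\varphi$ for which $g$ is smooth, real, even and supported in $[-\pi/3,\pi/3]$. Moreover, $\operatorname{supp}\widehat\varphi=\operatorname{supp}\widehat\phi$. Theorem 1 gives

$$D^*=\frac1\pi\max\operatorname{supp}\widehat\phi,$$

which equals $4/3$ when the support reaches $4\pi/3$. In these spaces, a maximum gap condition as in [1] therefore cannot be replaced by $D^-(\Lambda)>1$.

More generally, bounded variation of $g$ gives $\psi(x)=O(1/|x|)$. Hence Theorem 1 covers all the spaces in [5, Section 4.2] with $\varphi$ real and $\operatorname{supp}g\subset(-\pi,\pi)$.

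### 4.2. $\varphi(x)=\operatorname{sinc}(x)e^{-|bx|^\alpha}$

For $0<\alpha\le1$, both $e^{-x^\alpha}$ and $1/x$ are completely monotone, and so is their product. Hence $D^*=1$ for every $b>0$. The case $\alpha=1$ is the family of [5, Section 4.3]. In these spaces, every separated set of lower density above one is a sampling set, however long its largest gap is.

For $\alpha>1$, condition (8) fails, since a nonzero completely monotone function cannot decay faster than every exponential. Thus $D^*>1$ for all small $b$.

### 4.3. Hyperbolic and rational damping

Condition (8) does not require a corner at the origin. For $x>0$,

$$\frac1{x\cosh x}=2\sum_{k=0}^\infty\int_{4k+1}^{4k+3}e^{-sx}\,ds,\qquad\frac1{x(1+x^2)}=\int_0^\infty(1-\cos s)e^{-sx}\,ds.$$

Hence both $\operatorname{sinc}(x)/\cosh(bx)$ and $\operatorname{sinc}(x)/(1+b^2x^2)$ have $D^*=1$ for all $b>0$. On the other hand,

$$\frac1{x(1+x^2)^2}=\int_0^\infty\Big(1-\cos s-\frac s2\sin s\Big)e^{-sx}\,ds,$$

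and the density is negative at $s=5\pi/2$. Thus $\operatorname{sinc}(x)/(1+b^2x^2)^2$ has $D^*>1$ for all small $b$.

### 4.4. $\varphi(x)=\operatorname{sinc}(x)e^{-bx^2}$

For Gaussian damping, the loss does not disappear as $b\to0$. We show that $D^*\ge2$ for every $b>0$.

With sums over $t\in\frac12+\mathbb Z$, put

$$Z(\lambda)=\sum_t\varphi(t)e^{-\lambda t},\qquad\vartheta(\lambda)=\sum_t\sin(\pi t)\,e^{-b(t+\lambda/(2b))^2}.$$

Then $Z$ is even and $Z'(\lambda)=-\frac1\pi e^{\lambda^2/(4b)}\vartheta(\lambda)$. We have $\vartheta(\lambda+2b)=-\vartheta(\lambda)$, and $\vartheta\not\equiv0$ by Poisson summation. Hence there are $\eta>0$ and arbitrarily large $\lambda$ such that $\vartheta\ge\eta$ on $[\lambda-2\eta,\lambda]$. For these $\lambda$,

$$Z(\lambda)\le Z(0)+C\lambda e^{(\lambda-2\eta)^2/(4b)}-\frac{\eta^2}\pi e^{(\lambda-\eta)^2/(4b)},$$

so we can fix $\lambda>0$ with $Z(\lambda)<0$.

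For a large integer $L$, let $\tau(x)=\operatorname{dist}(x,L\mathbb Z)$ and $c_j=e^{\lambda\tau(j)}$. The corresponding periodic $f\in V^\infty$ is positive at the integers. If $x\in\frac12+\mathbb Z$ has distance greater than $R$ from $\frac L2\mathbb Z$, then $\tau$ is linear with slope $\pm1$ on $[x-R,x+R]$. Consequently,

$$\big|e^{-\lambda\tau(x)}f(x)-Z(\lambda)\big|\le2\sum_{|t|>R}|\varphi(t)|e^{\lambda|t|}.$$

For a sufficiently large $R$, independent of $L$, this makes $f(x)$ negative. Thus $f$ has at least $2L-O(1)$ zeros per period, and Lemma 1(a) gives $D^*\ge2$. We do not know the exact value of $D^*$ for this space.
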